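\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]

\newcommand{\e}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\f}{\mathscr{F}}
\newcommand{\lr}{\mathcal{L}}
\newcommand{\sr}{\mathcal{S}}
\newcommand{\pr}{\mathcal{P}}
\newcommand{\hh}{\mathbb{H}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{\Large\bf A Short Proof of Solvability for the Conditional Distribution
Dependent FBSDEs of Mean Field Games with Common Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Huang and Tang on mean field games with a common noise. The state coefficients are affine in the state and the control, and Lipschitz in the conditional distribution. The costs are convex and weakly monotone with Lipschitz derivatives, and the running cost separates the control from the distribution. The theorem states that the associated forward-backward stochastic differential equation (FBSDE) has exactly one square-integrable solution, provided that the Lipschitz constant of the state coefficients in the distribution is small relative to the convexity parameter in the control. We treat the distribution dependent term of the state equation as a second control. The FBSDE then becomes one strongly monotone equation in a Hilbert space, which a single contraction solves on the whole time interval. The only stochastic equations to be solved along the way are linear and uncoupled.

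\medskip
\noindent{\bf Keywords}\quad mean field games, common noises, FBSDEs, strongly monotone operators

\noindent{\bf 2020 MR Subject Classification}\quad 49N80, 60H10, 93E20, 47H05
\end{abstract}

\section{Introduction}

Mean field games (MFGs) go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. They describe the equilibria of many similar players who interact through the distribution of their states. In the probabilistic approach of Carmona and Delarue \cite{CD}, the stochastic maximum principle reduces the search for an equilibrium to a distribution dependent forward-backward stochastic differential equation (FBSDE).

When the players share a noise, the distribution is conditioned on that noise and becomes random. Carmona, Delarue and Lacker \cite{CDL} constructed weak equilibria in this case. Ahuja \cite{A} and Ahuja et al.\ \cite{ARY} obtained strong equilibria for weakly monotone costs, with a state equation free of the distribution. Huang and Tang \cite{HT} let the drift and both volatilities depend on the conditional distribution, with Lipschitz constant $L_m$. In their linear-convex setting, with convexity parameter $C_f$ in the control, they proved that the FBSDE has a unique solution when $L_mC_f^{-1}$ is small \cite[Theorem 4.1]{HT}.

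Two proofs are given in \cite{HT}. The first follows the continuation method of Hu and Peng \cite{HP} and Peng and Wu \cite{PW}. It embeds the FBSDE in a family with a parameter and five arbitrary inputs, proves a stability estimate that is uniform over the family, and raises the parameter through a chain of fixed point arguments. The later general result of Bensoussan et al.\ \cite[Lemma 2.1]{BHTY} also rests on continuation. The second proof, which needs a further smallness condition, joins local solutions by estimating a decoupling field.

Here we prove \cite[Theorem 4.1]{HT}, under its original assumptions, with one contraction. We replace the distribution dependent term of the state equation by a free process $w$. Given $w$ and a control $u$, the state solves a linear SDE, and then the adjoint process solves a linear backward equation (BSDE). Two conditions remain: $u$ must minimize the Hamiltonian, and $w$ must equal the term it replaced. Once the second is multiplied by a suitable constant, their residuals form a strongly monotone Lipschitz map of $(u,w)$, and such a map has exactly one zero. There is no continuation, no subdivision of the time interval and no separate uniqueness argument. No solvability result for coupled FBSDEs or for McKean--Vlasov SDEs is used.

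The closest earlier method is that of Meynard \cite{M}. For the state equation $dX_t=-\alpha_tdt+\sqrt{2\sigma}\,dW_t$, he shows that the residual of the optimality condition is a strongly monotone Lipschitz function of the control \cite[Lemma 2.8]{M}. He builds numerical schemes on this fact and extends them to monotone FBSDEs with constant volatility and a common noise. Monotone maps on Hilbert spaces are also used for MFGs by Graber and M\'esz\'aros \cite{GM}. The contraction in Lemma~\ref{lem:Z} is due to Zarantonello \cite{Z}. The duality computation in Lemma~\ref{lem:est} is the usual one for uniqueness, as in \cite{PW} and \cite[Section 5.1]{HT}. Weighting several equilibrium conditions to make them jointly monotone is an idea of Rosen \cite{R}. What we add is the unknown $w$, which brings distribution dependent dynamics within reach of these tools and keeps every equation linear.

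Section~\ref{sec:form} fixes the notation and the problem. Section~\ref{sec:smp} lists the assumptions and writes down the FBSDE. The theorem is stated and proved in Section~\ref{sec:main}. The Appendix, which is not needed for the theorem, treats large convexity parameters.

\section{Problem Formulation}\label{sec:form}

\subsection{Notations}

Fix $T>0$. A complete probability space carries one-dimensional Brownian motions $W$ and $\tilde W$ and a square-integrable real random variable $\xi_0$, all independent. Let $\f$ and $\tilde\f$ be the augmented filtrations generated by $(\xi_0,W,\tilde W)$ and by $\tilde W$, respectively. We put $B_t=(t,W_t,\tilde W_t)$, so that for an $\br^3$-valued process $Z$,
\[
Z_t\cdot dB_t=Z^1_t\,dt+Z^2_t\,dW_t+Z^3_t\,d\tilde W_t .
\]
We write $\lr^2(\br^k)$ for the Hilbert space of square-integrable $\f$-progressive $\br^k$-valued processes, with inner product $\la Y,Z\ra=\e\int_0^TY_t\cdot Z_t\,dt$ and norm $\|\cdot\|$. For a random variable, $\|\cdot\|$ is the $L^2$ norm. The space $\sr^2$ consists of the continuous adapted real processes with $\|X\|_{\sr}^2:=\e\sup_{t\le T}|X_t|^2<\infty$.

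The space $\pr_2(\br)$ of probability measures with a finite second moment carries the Wasserstein distance $W_2$, and $|m|_2:=W_2(m,\delta_0)$. For $X\in\sr^2$, let $m_t=\lr(X_t|\tilde\f_t)$ be the conditional law. The increments of $\tilde W$ after $t$ are independent of $\f_t$. We may therefore take $m_t$ to be the time marginal of a regular conditional law of the path $X$ given $\tilde\f_T$. This version is adapted and $W_2$-continuous, hence progressive, and $\e|m_t|_2^2=\e|X_t|^2$. For $X^1,X^2\in\sr^2$, the conditional law $\lr((X^1_t,X^2_t)|\tilde\f_t)$ is a coupling of $m^1_t$ and $m^2_t$, so
\begin{equation}\label{eq:W}
\e\,W_2(m^1_t,m^2_t)^2\le\e|X^2_t-X^1_t|^2 .
\end{equation}

\subsection{Linear Equations}

We use the following textbook facts.

\begin{lemma}\label{lem:lin}
Let $a:[0,T]\to\br^3$ be measurable, with components bounded by $L$. Let $Z\in\lr^2(\br^3)$, $h\in\lr^2(\br)$, $\xi\in L^2(\f_0)$ and $\zeta\in L^2(\f_T)$. With $P=(p,q,\tilde q)$, the equations
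\begin{align*}
dY_t&=(a(t)Y_t+Z_t)\cdot dB_t, & Y_0&=\xi,\\
dp_t&=-(a(t)\cdot P_t+h_t)\,dt+q_t\,dW_t+\tilde q_t\,d\tilde W_t, & p_T&=\zeta,
\end{align*}
have unique solutions $Y\in\sr^2$ and $P\in\sr^2\times\lr^2(\br^2)$. For a constant $C=C(L,T)$,
\begin{equation}\label{eq:lin}
\|Y\|_{\sr}\le C(\|\xi\|+\|Z\|),\qquad \|P\|\le C(\|\zeta\|+\|h\|).
\end{equation}
If $\xi=0$, then
\begin{equation}\label{eq:dual}
\la P,Z\ra=\la h,Y\ra+\e[\zeta Y_T].
\end{equation}
\end{lemma}

\begin{proof}
For existence, uniqueness and \eqref{eq:lin}, see \cite[Chapters 1 and 7]{YZ}. The filtration enters only through martingale representation, which holds for $\f$ because $\xi_0$ is independent of $(W,\tilde W)$. By It\^o's formula, $p_tY_t$ has drift $P_t\cdot Z_t-h_tY_t$. Since $p,Y\in\sr^2$, its local martingale part is a martingale by the Burkholder--Davis--Gundy inequality. Taking expectations gives \eqref{eq:dual}.
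\end{proof}

\subsection{Formulation of the Problem}

The data are measurable functions $b,\sigma,\tilde\sigma,f:[0,T]\times\br\times\br\times\pr_2(\br)\to\br$ and $g:\br\times\pr_2(\br)\to\br$. We collect the state coefficients in the vector $\phi=(b,\sigma,\tilde\sigma)$.

\begin{problem}\label{prob}
Find a flow $m$ and a control $u^*$ such that $u^*$ minimizes
\[
J(u|m)=\e\Big[\int_0^Tf(t,X^u_t,u_t,m_t)\,dt+g(X^u_T,m_T)\Big]
\]
over $u\in\lr^2(\br)$, where $dX^u_t=\phi(t,X^u_t,u_t,m_t)\cdot dB_t$ and $X^u_0=\xi_0$, and such that $m_t=\lr(X^{u^*}_t|\tilde\f_t)$ for all $t$.
\end{problem}

\section{Stochastic Maximum Principle}\label{sec:smp}

We keep the assumptions of \cite{HT} and their numbering. They involve constants $L>0$, $C_f>0$ and $L_m\in[0,L]$, and are required for all values of the variables.

\medskip
\textbf{(H1)} $\phi(t,x,u,m)=\phi_0(t,m)+\phi_1(t)x+\phi_2(t)u$. The components of $\phi_1$ and $\phi_2$ are bounded by $L$, and those of $\phi_0(t,m)$ by $L(1+|m|_2)$.

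\smallskip
\textbf{(H2)} The costs are differentiable in $(x,u)$. The values $|f(t,0,0,m)|$ and $|g(0,m)|$ are at most $L(1+|m|_2^2)$, and $|f_x|$, $|f_u|$, $|g_x|$ are at most $L(1+|x|+|u|+|m|_2)$.

\smallskip
\textbf{(H3)} $f(t,x,u,m)=f_0(t,x,u)+f_1(t,x,m)$. The derivatives $f_{0x}$ and $f_{0u}$ are $L$-Lipschitz in $(x,u)$, and $f_{1x}$ and $g_x$ are $L$-Lipschitz in $x$.

\smallskip
\textbf{(H4)} $f_1$ and $g$ are convex in $x$, and
\[
f_0(t,x',u')-f_0(t,x,u)-(f_{0x},f_{0u})(t,x,u)\cdot(x'-x,u'-u)\ge C_f|u'-u|^2 .
\]

\textbf{(H5)} With respect to $W_2$, the function $\phi_0$ is $L_m$-Lipschitz in $m$, and $f_{1x}$ and $g_x$ are $L$-Lipschitz in $m$.

\smallskip
\textbf{(H6)} (Weak monotonicity) For $G=f_{1x}(t,\cdot,\cdot)$ and for $G=g_x$, and for every coupling $\gamma$ of $m,m'\in\pr_2(\br)$,
\[
\int_{\br^2}\big(G(x,m)-G(y,m')\big)(x-y)\,\gamma(dx,dy)\ge0 .
\]

Adding the inequality in (H4) to the same inequality with the two points exchanged, we get
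\begin{equation}\label{eq:conv}
\big[(f_{0x},f_{0u})(t,x',u')-(f_{0x},f_{0u})(t,x,u)\big]\cdot(x'-x,u'-u)\ge2C_f|u'-u|^2 .
\end{equation}
Taking $x'=x$ and using (H3), we see that
\begin{equation}\label{eq:CfL}
2C_f\le L .
\end{equation}

For $P=(p,q,\tilde q)\in\br^3$, the Hamiltonian is $H=\phi(t,x,u,m)\cdot P+f(t,x,u,m)$. Its derivative $H_u=\phi_2(t)\cdot P+f_{0u}(t,x,u)$ is continuous in $u$ and, by \eqref{eq:conv}, increases at rate at least $2C_f$. Thus $H_u$ has a unique zero $\hat u(t,x,P)$, which is the minimizer of $H$, and
\begin{equation}\label{eq:ubound}
2C_f|\hat u(t,x,P)|\le|\phi_2(t)\cdot P+f_{0u}(t,x,0)| .
\end{equation}
The function $\hat u$ is measurable, since $\hat u\le c$ exactly when $H_u\ge0$ at $u=c$.

The conditional distribution dependent FBSDE of \cite{HT} is
\begin{equation}\label{fbsde}
\left\{
\begin{aligned}
&dX_t=\big(\phi_0(t,m_t)+\phi_1(t)X_t+\phi_2(t)u_t\big)\cdot dB_t,\\
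&dp_t=-\big(\phi_1(t)\cdot P_t+f_x(t,X_t,u_t,m_t)\big)dt+q_t\,dW_t+\tilde q_t\,d\tilde W_t,\\
&X_0=\xi_0,\qquad p_T=g_x(X_T,m_T),\\
&u_t=\hat u(t,X_t,P_t),\qquad m_t=\lr(X_t|\tilde\f_t).
\end{aligned}
\right.
\end{equation}
As in \cite{HT}, a \emph{solution} is required to satisfy $X,p\in\sr^2$ and $q,\tilde q\in\lr^2(\br)$.

Every solution of \eqref{fbsde} solves Problem~\ref{prob}. Indeed, keep $m$ fixed, take another control $v$, and set $Y=X^v-X$. By (H4) and \eqref{eq:dual}, with the derivatives evaluated along the solution,
\[
J(v|m)-J(u|m)\ge\la f_x,Y\ra+\e[g_xY_T]+\la f_{0u},v-u\ra=\la\phi_2\cdot P+f_{0u},v-u\ra=0 .
\]

\section{Solvability of FBSDE \eqref{fbsde}}\label{sec:main}

The following is \cite[Theorem 4.1]{HT}. It contains the uniqueness and existence theorems of \cite[Section 5]{HT}.

\begin{theorem}\label{thm:main}
Let (H1)--(H6) hold. There is a constant $\delta>0$, determined by $L$ and $T$ alone, such that FBSDE \eqref{fbsde} has exactly one solution whenever $L_mC_f^{-1}\le\delta$.
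\end{theorem}

We work in the Hilbert space $\hh=\lr^2(\br)\times\lr^2(\br^3)$ of pairs $z=(u,w)$, with $\|z\|^2=\|u\|^2+\|w\|^2$.

\begin{definition}\label{def}
For $z=(u,w)\in\hh$, let $X$ solve
\begin{equation}\label{eq:X}
dX_t=\big(w_t+\phi_1(t)X_t+\phi_2(t)u_t\big)\cdot dB_t,\qquad X_0=\xi_0 .
\end{equation}
Put $m_t=\lr(X_t|\tilde\f_t)$, and let $P=(p,q,\tilde q)$ solve
\begin{equation}\label{eq:P}
dp_t=-\big(\phi_1(t)\cdot P_t+f_x(t,X_t,u_t,m_t)\big)dt+q_t\,dW_t+\tilde q_t\,d\tilde W_t,\qquad p_T=g_x(X_T,m_T).
\end{equation}
The residuals of $z$ are
\[
D(z)_t=\phi_2(t)\cdot P_t+f_{0u}(t,X_t,u_t),\qquad R(z)_t=w_t-\phi_0(t,m_t).
\]
\end{definition}

Equations \eqref{eq:X} and \eqref{eq:P} are solved one after the other by Lemma~\ref{lem:lin}. Their data and the two residuals are square-integrable by (H1) and (H2).

\begin{lemma}\label{lem:equiv}
The solutions of FBSDE \eqref{fbsde} are exactly the pairs $(X,P)$ attached to those $z\in\hh$ for which $D(z)=0$ and $R(z)=0$.
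\end{lemma}

\begin{proof}
The residuals vanish if and only if, $dt\otimes d\mathbb P$-a.e.,
\begin{equation}\label{eq:z}
u_t=\hat u(t,X_t,P_t),\qquad w_t=\phi_0(t,m_t).
\end{equation}
In that case \eqref{eq:X}--\eqref{eq:P} is \eqref{fbsde}. Conversely, given a solution $(X,P)$ of \eqref{fbsde}, define $z$ by \eqref{eq:z}. Then $z\in\hh$ by \eqref{eq:ubound}, (H1) and (H2). By the uniqueness in Lemma~\ref{lem:lin}, $(X,P)$ is the pair attached to $z$, so both residuals vanish.
\end{proof}

From now on, for $z^1,z^2\in\hh$, the symbol $\Delta$ denotes the value of a quantity at $z^2$ minus its value at $z^1$. For instance, $\Delta g_x=g_x(X^2_T,m^2_T)-g_x(X^1_T,m^1_T)$.

\begin{lemma}\label{lem:est}
Let (H1)--(H6) hold. There is a constant $K=K(L,T)>0$ such that, for all $z^1,z^2\in\hh$,
\begin{gather}
\|\Delta X\|+\|\Delta P\|\le K\|\Delta z\|,\qquad \|\Delta\phi_0\|\le L_m\|\Delta X\|,\label{eq:lip}\\
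\la\Delta D,\Delta u\ra+\la\Delta P,\Delta w\ra\ge2C_f\|\Delta u\|^2 .\label{eq:key}
\end{gather}
Moreover, $D$ and $R$ are Lipschitz on $\hh$.
\end{lemma}

\begin{proof}
The pair $(\Delta X,\Delta P)$ solves the equations of Lemma~\ref{lem:lin} with
\[
a=\phi_1,\qquad \xi=0,\qquad Z=\Delta w+\phi_2\Delta u,\qquad h=\Delta f_x,\qquad \zeta=\Delta g_x .
\]
By (H3), (H5) and \eqref{eq:W},
\[
\|\Delta f_x\|\le L(3\|\Delta X\|+\|\Delta u\|),\qquad
\|\Delta g_x\|\le2L\|\Delta X_T\|,\qquad
\|\Delta\phi_0\|\le L_m\|\Delta X\| .
\]
Hence \eqref{eq:lin} bounds first $\|\Delta X\|_{\sr}$, and then $\|\Delta P\|$, by $C(L,T)\|\Delta z\|$. This proves \eqref{eq:lip}. Since $\phi_2$ is bounded and $f_{0u}$ is Lipschitz, it follows that $D$ and $R$ are Lipschitz.

Apply (H6) to the coupling $\lr((X^1_t,X^2_t)|\tilde\f_t)$ and take expectations. This gives $\la\Delta f_{1x},\Delta X\ra\ge0$ and $\e[\Delta g_x\Delta X_T]\ge0$. By \eqref{eq:dual}, therefore,
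\[
\la\Delta P,\Delta w+\phi_2\Delta u\ra=\la\Delta f_x,\Delta X\ra+\e[\Delta g_x\Delta X_T]\ge\la\Delta f_{0x},\Delta X\ra .
\]
Adding $\la\Delta f_{0u},\Delta u\ra$ to both sides and using \eqref{eq:conv}, we obtain \eqref{eq:key}.
\end{proof}

\begin{lemma}[Zarantonello \cite{Z}]\label{lem:Z}
Let $A$ be a Lipschitz map of a real Hilbert space into itself. If there is $c>0$ such that $\la\Delta A,\Delta z\ra\ge c\|\Delta z\|^2$ for all $z^1,z^2$, then $A$ has exactly one zero.
\end{lemma}

\begin{proof}
Let $\Lambda>c$ be a Lipschitz constant of $A$, and put $\rho=c\Lambda^{-2}$. Then
\[
\|\Delta z-\rho\Delta A\|^2\le(1-2\rho c+\rho^2\Lambda^2)\|\Delta z\|^2=(1-c^2\Lambda^{-2})\|\Delta z\|^2 .
\]
So $z\mapsto z-\rho A(z)$ is a contraction, and its fixed points are the zeros of $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
\delta=\frac{4}{2L^2+K^2},\qquad \kappa=2C_f+\frac{K^2}{4C_f},\qquad A(z)=\big(D(z),\kappa R(z)\big).
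\]
The map $A:\hh\to\hh$ is Lipschitz by Lemma~\ref{lem:est}. If $L_m\le\delta C_f$, then \eqref{eq:CfL} gives
\[
\kappa L_m\le\big(2C_f^2+\tfrac14K^2\big)\delta\le1 .
\]
Using \eqref{eq:key} and \eqref{eq:lip}, we find
\begin{align*}
\la\Delta A,\Delta z\ra
&=\la\Delta D,\Delta u\ra+\kappa\|\Delta w\|^2-\kappa\la\Delta\phi_0,\Delta w\ra\\
&\ge2C_f\|\Delta u\|^2+\kappa\|\Delta w\|^2-\big(\|\Delta P\|+\|\Delta X\|\big)\|\Delta w\|\\
&\ge2C_f\|\Delta z\|^2+\frac{K^2}{4C_f}\|\Delta w\|^2-K\|\Delta z\|\,\|\Delta w\|\\
&\ge C_f\|\Delta z\|^2,
\end{align*}
where the last step is Young's inequality. By Lemma~\ref{lem:Z}, $A$ has exactly one zero. By Lemma~\ref{lem:equiv}, FBSDE \eqref{fbsde} has exactly one solution.
\end{proof}

\appendix
\section{Large Convexity Parameters}

Because one constant $L$ serves in all the assumptions, \eqref{eq:CfL} prevents $C_f$ from growing while $L$ stays fixed. To cover a cost such as $f_0=C_fu^2$ with $L_m$ fixed and $C_f$ large, the threshold must not depend on the bounds for $f_{0u}$. This regime is announced in \cite{HT}, and the threshold computed in its Appendix A does not involve those bounds. We recover it from the lemmas above with one more fixed point.

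\begin{proposition}
Let (H1)--(H6) hold, except that the bounds on $f_u=f_{0u}$ in (H2) and (H3) hold with an arbitrary finite constant in place of $L$. There is $\delta'=\delta'(L,T)>0$ such that FBSDE \eqref{fbsde} has exactly one solution whenever $L_mC_f^{-1}\le\delta'$.
\end{proposition}

\begin{proof}
Lemmas~\ref{lem:equiv} and \ref{lem:est} remain valid with the same $K$, since $f_{0u}$ does not appear in \eqref{eq:X} or \eqref{eq:P}. Applying \eqref{eq:lin} with $Z=(\Delta w+\phi_2\Delta u)\mathbf 1_{[0,t]}$, we get a constant $K_0=K_0(L,T)>0$ such that
\[
\e|\Delta X_t|^2\le K_0^2\,\e\int_0^t|\Delta z_s|^2ds .
\]
Put $\lambda=4L^2K_0^2$, $M=e^{\lambda T/2}$ and $\|Z\|_\lambda^2=\e\int_0^Te^{-\lambda t}|Z_t|^2dt$. By (H5), \eqref{eq:W} and Fubini's theorem,
\[
\|\Delta\phi_0\|_\lambda\le\frac{L_m}{2L}\|\Delta z\|_\lambda\le\frac{L_m}{2L}\|\Delta u\|_\lambda+\frac12\|\Delta w\|_\lambda .
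\]
So for each $u$ the map $w\mapsto w-R(u,w)$ is a contraction for $\|\cdot\|_\lambda$, and $R(u,w)=0$ has a unique solution $w(u)$. For $z^i=(u^i,w(u^i))$ we have $\Delta w=\Delta\phi_0$, and the same inequality gives
\[
\|\Delta w\|\le ML_mL^{-1}\|\Delta u\|,\qquad \|\Delta z\|\le(1+M)\|\Delta u\| .
\]
Hence $u\mapsto D(u,w(u))$ is Lipschitz. By \eqref{eq:lip} and \eqref{eq:key},
\[
\la\Delta D,\Delta u\ra\ge\big(2C_f-KM(1+M)L_mL^{-1}\big)\|\Delta u\|^2\ge C_f\|\Delta u\|^2
\]
as soon as $L_mC_f^{-1}\le\delta':=L\,[KM(1+M)]^{-1}$. Lemmas~\ref{lem:Z} and \ref{lem:equiv} complete the proof.
\end{proof}

\end{document}
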